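# How Often Must Layers Be Reselected? A Phase Transition in Layer-Sparse Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layer-sparse fine-tuning differentiates only a few of the $N$ layers of a model at a time. Some methods choose these layers afresh at every step, and others do so periodically. We determine the price of choosing less often, for convex losses with exact loss and layer-gradient queries. Suppose that the loss is $L$-smooth in each layer and that the layer-wise distances to a minimizer sum to at most $R$. For accuracy $\varepsilon$, let $K=LR^2/\varepsilon$ exceed an absolute constant. Up to logarithmic factors, the dimension-free query complexity with $r$ selections is $N\sqrt{K/\min\{r,N\}}$ for $r\le cK^{1/3}$ and $\sqrt{NK}$ for $r\ge CK^{1/3}$, where $c,C$ are absolute constants. When $K\ll N^3$, a constant-factor increase in $r$ therefore reduces the cost by a factor of about $\sqrt{N/K^{1/3}}$, and further selections gain at most logarithmic factors. Our algorithm perturbs the frozen layers and reads the loss to decide which layers to differentiate. Methods that never perturb a layer before seeing a nonzero gradient in it cannot obtain this drop.

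## I. Introduction

The cost of fine-tuning can be reduced by computing gradients for some layers and freezing the rest. This is especially attractive for sharpness-aware minimization (SAM) [2], which needs two gradients per step. The SL-SAM method of Cheng et al. [1] restricts both gradients to a random set of layers. A bandit rule, driven by gradient norms, revises the sampling probabilities at every iteration.

The evidence for this design is empirical. In the ablation of [1], the bandit outperforms uniform and greedy selection. The authors also argue that periodic selection, as in SAFER [3], loses track of which layers matter. Their convergence analysis, however, uses the sampling probabilities only through a lower bound, so it does not separate adaptive from uniform sampling. This leaves the following question.

> *How much computation can adaptive layer selection save, and how often must the selection be revised?*

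We answer it for convex losses with exact queries. A query returns either the loss or the gradient of one layer. A *selection* fixes the layers to be differentiated next, while the points at which they are differentiated remain fully adaptive. We assume $L$-smoothness in each layer, bound the sum of the layer-wise distances to a minimizer by $R$, and put $K=LR^2/\varepsilon$. The class contains both the case where a few unknown layers must move far and the case where all layers must move a little. Table I gives the result.

**Table I.** Dimension-free query complexity, up to logarithmic factors, for $K\ge C$.

| Number of selections | Queries necessary and sufficient | Example: $K=N$ |
|---|---|---|
| $r=1$ | $N\sqrt K$ | $N^{3/2}$ |
| $r\le cK^{1/3}$ | $N\sqrt{K/\min\{r,N\}}$ | $N^{3/2}/\sqrt r$, down to $N^{4/3}$ |
| $r\ge CK^{1/3}$ | $\sqrt{NK}$ | $N$ |

The contributions, all in this setting, are the following.

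- **The Value of Adaptive Selection:** The optimal cost is $\tilde\Theta(\sqrt{NK})$, including in the regime $K\ll N$ where most layers are never differentiated. Up to logarithms, this is $\sqrt N$ times less than the worst-case cost of every method that uses full gradients or a fixed sampling distribution.
- **A Phase Transition:** Below $cK^{1/3}$ selections, the best speedup is $\tilde\Theta(\sqrt{\min\{r,N\}})$. At $CK^{1/3}$ selections the whole speedup is available. The threshold does not depend on $N$.
- **Lower Bounds for All Randomized Algorithms:** The bounds in Table I need no span assumption and no restriction on the query points. They hold when the layers have sufficiently large dimension.
- **The Role of the Perturbation Step:** If a method touches a layer only after seeing a nonzero gradient in it, the transition disappears.

The results concern minimization of the loss. We make no claim about nonconvex losses, minibatch noise or the flatness of the solution.

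## II. Related Work

### A. Layer-Sparse Fine-Tuning

Bandit selection of layers appears in JointSpar [4] and is carried over to SAM in [1]. LISA [5] samples layers from a fixed distribution. SAFER [3] and GRASS [6] refresh a gradient-based choice periodically. AdaLeZO [7] uses a bandit to decide which layers to perturb in zeroth-order training. To our knowledge, no tight bound relates the frequency of selection to the cost of such methods.

### B. Complexity of Block Coordinate Methods

Accelerated coordinate descent with uniform sampling [8], [9] uses $O(N\sqrt{L\|x^*-x^0\|^2/\varepsilon})$ block gradients, which is $O(N\sqrt K)$ on our class. The greedy rule has rates governed by $\ell_1$ geometry [10], but evaluating it directly costs $N$ block gradients per step. Bandit sampling of coordinates is analyzed in [11], [12]. Acharya et al. [13] study adaptive processing of stochastic gradients, finding no gain on standard classes and a gain on a structured example.

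Two results are closest to ours. For scalar coordinates and Euclidean smoothness, Dvurechensky et al. [14] obtain $\tilde O(\sqrt{NK})$ with derivatives along dense random directions. Applied to layers, their bound grows with the number of parameters, whereas ours depends only on the number of layers. For a different problem, minimizing the maximum of $N$ weakly smooth losses, Carmon et al. [15] obtain $\tilde\Theta(N\varepsilon^{-2/3}+\sqrt N\varepsilon^{-1})$. Their lower bound hides a chain among randomly ordered components, an idea that we reuse. Neither work studies a limit on the number of selections.

## III. Methodology

We first fix the query model and explain where the threshold comes from. We then give the algorithm and state the guarantees.

### A. Preliminary: Queries and Selections

The parameters $x=(x_1,\dots,x_N)$ consist of $N\ge2$ layers $x_l\in\mathbb R^{d_l}$. We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_{2,1}=\sum_l\|x_l\|$. A randomized algorithm starts from $x^0$ and accesses the loss $f$ in two ways.

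- A **loss query** returns $f(x)$.
- A **layer query** returns $\nabla_l f(x)$.

A **selection** commits to a finite or infinite list of layers, with repetitions allowed. Layer queries must follow this list until the next selection. Everything else is adaptive, including the query points, the loss queries and the time of the next selection.

Full-gradient methods and methods with a fixed sampling distribution need one selection. So does greedy descent based on a full gradient at each step. SL-SAM makes one selection per iteration. A SAM perturbation is a particular choice of query point, so the model covers it.

### B. Motivation

Take $L=R=1$ and divide training into $m$ periods. Two heuristic observations guide the algorithm.

1. **For Large Gradients:** A frozen layer disrupts a period only if its gradient norm exceeds about $m\varepsilon$. One step on that layer then gains $m^2\varepsilon^2$, which can happen about $K/m^2$ times while the loss falls by $\varepsilon$. Most periods are therefore undisturbed once $m^3\gtrsim K$.
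2. **For Small Gradients:** After a random set of layers has been trained, its gradients control the total squared gradient of the frozen layers, apart from a few large terms. A small sample of frozen layers, drawn according to squared gradient norm, can then stand in for all of them.

> *About $K^{1/3}$ selections suffice, provided that large frozen gradients can be located without computing them all.*

Loss queries at randomly perturbed points provide this ability.

### C. PGLS Algorithm

We call the method **Probe-Guided Layer Selection (PGLS)**. By translating and rescaling, assume $x^0=0$, $L=R=1$ and $\varepsilon=1/K$. Let $B=\{z:\|z\|_{2,1}\le1\}$. There are two tunings.

- **Dense:** $m=\lceil\min\{r,N,K^{1/3}\}\rceil$, $p=1$, $\lambda=10^{12}K/m^3$.
- **Sparse:** $m=\lceil10^4K^{1/3}\rceil$, $p=\sqrt{m/N}$, $\lambda=1$. This tuning requires $m<N$.

Put $n=pN$ and $\kappa=10^8$. Both tunings satisfy
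$$\lambda\ge1,\qquad pn\ge m,\qquad \lambda m^3\ge10^{12}K.\tag{1}$$
For $\nu>0$, let $D_\nu$ be the Bregman divergence of
$$\Phi_\nu(z)=\sum_l\Big(\|z_l\|-\nu^{-1}\ln(1+\nu\|z_l\|)\Big),$$
and put $D=D_n+D_N$. The state consists of a model $x$, an auxiliary point $z\in B$ and a weight $A\ge0$.

**Step ❶: Layer Sampling.** Set
$$w_l=p+n\|z_l\|,\qquad s_l=\max\{1,w_l\}.$$
Then $\sum_lw_l\le2n$. Include each layer in the active set $W$ independently with probability $\min\{1,w_l\}$. Every frozen layer has $w_l<1$ and $s_l=1$.

**Step ❷: Training the Active Layers.** Let $a>0$ solve $\lambda(A+a)=\kappa a^2/m$. Put $A'=A+a$ and $y=(Ax+az)/A'$. Approximately minimize
$$F(v)=f(v)+\frac1{2\lambda}\sum_l\frac{\|v_l-y_l\|^2}{s_l^2}\quad\text{subject to }v_l=y_l\text{ for }l\notin W,\tag{2}$$
using the solver of Lemma 3. Call the result $\tilde x$, write $g=\nabla f(\tilde x)$, and query $g_l$ for $l\in W$. Define
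$$Y=\sum_{l\in W}s_l^2\|g_l\|^2,\qquad X=\sum_{l\notin W}w_l\|g_l\|^2,\qquad M=\max_{l\notin W}\|g_l\|^2,\tag{3}$$
where an empty maximum is zero.

**Step ❸: Probing the Frozen Layers.** In the dense tuning no layer is frozen, and we set $\bar X=0$ and $S=\emptyset$. In the sparse tuning, use loss queries to obtain $\bar X>0$ with
$$X\le\bar X\le8X+\frac1{32a^2}.\tag{4}$$
Call a frozen layer *visible* if $\|g_l\|^2\ge\bar X/m^2$. Draw a set $S$ of visible layers by including each one independently with probability
$$q_l=\min\{1,\ nw_l\|g_l\|^2/\bar X\},$$
and query $g_l$ for $l\in S$. Lemma 4 does this without computing all the frozen gradients.

**Step ❹: Damped Update.** Let $\hat M=\max_{l\in S}\|g_l\|^2$. Obtain $x'$ from $\tilde x$ by subtracting $g_l$ in a layer that attains this maximum, with $x'=\tilde x$ if $S=\emptyset$. Let $\hat g_l$ be $g_l$ on $W$, $g_l/q_l$ on $S$, and zero elsewhere. With the convention $1/0=\infty$, set
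$$Z=\max\{Y,\hat M,\bar X\},\qquad \alpha=\min\Big\{a,\frac1{4\sqrt Z}\Big\},\qquad\gamma=\frac\alpha a.$$
The new state is
$$A^+=A+\alpha,\qquad x^+=\frac{(1-\gamma)Ax+\gamma A'x'}{A^+},\qquad z^+=\arg\min_{v\in B}\big\{\alpha\langle\hat g,v\rangle+D(v,z)\big\}.\tag{5}$$

> **Algorithm 1 (PGLS).** Start from $(x,z,A)=(0,0,0)$. Perform Steps ❶–❹ a total of $m$ times and return $x$. Stop early if a query budget is exhausted.

**Comparison with Prior Works:** The outer loop is an accelerated proximal method [16] with the momentum damping of [17]. Charging each disrupted iteration to a gain elsewhere, which produces the exponent $1/3$, resembles width reduction [18]. Step ❸ combines precision sampling [19] with a binary search for heavy entries [20]. The link between these tools is a new self-normalized inequality, Lemma 2, whose exchange argument is in the style of the sampling lemmas for linear programming [21], [22]. It allows the active set to stay fixed, and to be much smaller than $N$, while an entire subproblem is solved.

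### D. Theoretical Analysis

**Assumption 1 (Convexity and Layer-wise Smoothness).** The loss $f$ is convex and differentiable. If $v$ is supported on layer $l$, then $\|\nabla_lf(x+v)-\nabla_lf(x)\|\le L\|v\|$.

**Assumption 2 (Bounded Total Displacement).** The loss has a minimizer $x^*$ with $\|x^*-x^0\|_{2,1}\le R$.

Let $f^*=f(x^*)$ and $K=LR^2/\varepsilon\ge1$. An algorithm, given $L$, $R$ and $\varepsilon$, *solves the problem* if for every such $f$ it returns $\hat x$ with $f(\hat x)-f^*\le\varepsilon$ with probability at least $2/3$. Budgets for queries and selections must hold in every run. All hidden constants are absolute.

**Theorem 1 (Upper Bounds).** Under Assumptions 1 and 2, for all layer dimensions, PGLS can be tuned to solve the problem within either of the following budgets.

(a) Any given number $r\ge1$ of selections, no loss queries, and
$$O\Big(N\sqrt{K/\min\{r,N,K^{1/3}\}}\,\log(NK)\Big)\ \text{ layer queries.}$$

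(b) $O(\min\{N,K^{1/3}\})$ selections, $O(\sqrt{NK}\log(NK))$ layer queries, and $O(\sqrt{NK}\log^3N)$ loss queries.

**Theorem 2 (Lower Bounds).** There are absolute constants $c,C>0$ with the following property. Let $K\ge C$, fix finite query budgets, and let all layers have a common dimension that is sufficiently large in terms of $N$, $K$ and the budgets. Suppose a randomized algorithm solves the problem within these budgets.

(a) The two budgets sum to at least $c\sqrt{NK}$.

(b) If the algorithm makes at most $r$ selections, where $1\le r\le cK^{1/3}$, then its budget of layer queries is at least $cN\sqrt{K/r}$, whatever its budget of loss queries.

Let $\mathcal C(N,K,r)$ be the least total number of queries that suffices, with at most $r$ selections, for every choice of layer dimensions.

**Corollary 1.** For suitable absolute constants $c,C>0$ and all $K\ge C$,
$$\mathcal C(N,K,r)=\begin{cases}\tilde\Theta\big(N\sqrt{K/\min\{r,N\}}\big),&1\le r\le cK^{1/3},\\[2pt]\tilde\Theta\big(\sqrt{NK}\big),&r\ge CK^{1/3},\end{cases}$$
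where the upper and lower bounds differ by a factor $O(\log^3(NK))$.

**Remark 1.** For $K\le N^3$, the cost falls from $\tilde\Theta(NK^{1/3})$ to $\tilde\Theta(\sqrt{NK})$ across the window $cK^{1/3}\le r\le CK^{1/3}$. We do not determine the cost inside this window.

**Remark 2.** If layer $l$ has a known smoothness constant $L_l$, rescaling the layers gives the same results with $LR^2$ replaced by a bound on $(\sum_l\sqrt{L_l}\|x_l^*-x_l^0\|)^2$.

**Remark 3.** The theorems count queries in exact arithmetic, not running time. The constants in PGLS were chosen to keep the proof short and are far from practical.

## IV. Extension: Keeping the Perturbation Sparse

SL-SAM confines its perturbation to the active layers, whereas Step ❸ perturbs the frozen ones. This difference is essential for the transition.

Call an algorithm *freezing* if all its query points and its output agree with $x^0$ on every layer for which no nonzero gradient has yet been returned. SL-SAM without weight decay is freezing, with the convention that a zero gradient produces no perturbation. Define $\mathcal C_{\rm fr}$ in the same way as $\mathcal C$, but over freezing algorithms.

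**Theorem 3.** Under Assumptions 1 and 2, for $K$ above an absolute constant and every $r\ge1$,
$$\mathcal C_{\rm fr}(N,K,r)=\tilde\Theta\Big(N\sqrt{K/\min\{r,N,K^{1/3}\}}\Big),$$
where the upper and lower bounds differ by a factor $O(\log(NK))$.

For example, take $K=N$. A freezing algorithm needs $\Omega(N^{4/3})$ queries, whichever bandit rule it uses and however often it reselects. PGLS needs $\tilde O(N)$.

## V. Conclusion

For convex, layer-wise smooth losses with bounded total displacement and exact queries, adaptive layer selection saves a factor of $\tilde\Theta(\sqrt N)$ in the dimension-free worst case. A total of $O(K^{1/3})$ selections is enough to obtain this saving. When $K\ll N^3$, it requires both this order of selections and perturbations of layers that are still frozen. The corresponding tradeoff under minibatch noise, and for nonconvex losses, remains open.

## Appendix A: Detailed Proof of Theorem 1

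We keep the normalization $x^0=0$, $L=R=1$ and begin with two inequalities.

First, any $v$ is a convex combination of single-layer vectors of norm $\|v\|_{2,1}$. Jensen's inequality and Assumption 1 therefore give
$$0\le f(x+v)-f(x)-\langle\nabla f(x),v\rangle\le\tfrac12\|v\|_{2,1}^2.\tag{6}$$

Second, suppose $A'=A+a$ and $A'y=Ax+az$. For any $\tilde x$ with $g=\nabla f(\tilde x)$, convexity gives
$$A'(f(\tilde x)-f^*)-A(f(x)-f^*)\le A'\langle g,\tilde x-y\rangle+a\langle g,z-x^*\rangle.\tag{7}$$

We use the dual pair of norms $\|v\|_s^2=\sum_l\|v_l\|^2/s_l^2$ and $\|g\|_*^2=\sum_ls_l^2\|g_l\|^2$. The function $F$ in (2) is $2$-smooth in each layer and $\lambda^{-1}$-strongly convex in $\|\cdot\|_s$.

Let $x^W$ be the exact solution of (2) and $g^W=\nabla f(x^W)$. Let $X^W,Y^W,M^W$ be the quantities (3) computed from $g^W$. Optimality gives
$$y_l-x_l^W=\lambda s_l^2g_l^W\quad(l\in W),\qquad\|y-x^W\|_s=\lambda\sqrt{Y^W}.\tag{8}$$

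**Lemma 1.** Let $b_l=1+\nu\|z_l\|$, and suppose $b_l\|h_l\|\le1/2$ for all $l$. Then, for every $z'$,
$$\langle h,z-z'\rangle-D_\nu(z',z)\le\nu^{-1}\sum_lb_l^2\|h_l\|^2.$$

*Proof.* This is the usual self-concordance estimate. The Hessian of a summand of $\Phi_\nu$ at $v$ is at least $\nu(1+\nu\|v\|)^{-2}I$. Put $t=\nu\|z'_l-z_l\|/b_l$. The contribution of layer $l$ to $D_\nu(z',z)$ is then at least
$$\frac1\nu\int_0^1\frac{(1-\theta)t^2}{(1+\theta t)^2}\,d\theta=\frac{t-\ln(1+t)}\nu.$$
With $\varrho=b_l\|h_l\|$, its contribution to $\langle h,z-z'\rangle$ is at most $\varrho t/\nu$. For $\varrho\le1/2$,
$$\sup_{t\ge0}\{\varrho t-t+\ln(1+t)\}=-\varrho-\ln(1-\varrho)\le\varrho^2.$$
Summing over $l$ proves the claim. ∎

**Lemma 2.** In the sparse tuning, for any fixed $y$ and $z$, with the convention $0/0=0$,
$$\mathbb E_W\Big[\frac{X^W}{Y^W+M^W}\Big]\le8.$$

*Proof.* Fix a set $W$ of positive probability and a layer $l\notin W$. Put $W'=W\cup\{l\}$, and recall that $\lambda=s_l=1$.

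Since $\nabla_lF(x^W)=g_l^W$, a gradient step in layer $l$ gives
$$F(x^W)-F(x^{W'})\ge\tfrac14\|g_l^W\|^2.$$
Conversely, resetting layer $l$ of $x^{W'}$ to $y_l$ gives a feasible point for $W$. Since $\nabla_lF(x^{W'})=0$, equation (8) yields
$$F(x^W)-F(x^{W'})\le\|x_l^{W'}-y_l\|^2=\|g_l^{W'}\|^2.$$
Hence $\|g_l^W\|^2\le4\|g_l^{W'}\|^2$.

Among the layers of $W'$, the gradient $\nabla F(x^W)$ is supported on $l$. Strong convexity gives $\|x^{W'}-x^W\|_s\le\|g_l^W\|\le\sqrt{M^W}$. By (8), $Y^{W'}\le2(Y^W+M^W)$. Therefore
$$\frac{\|g_l^W\|^2}{Y^W+M^W}\le8\,\frac{s_l^2\|g_l^{W'}\|^2}{Y^{W'}}.$$

Finally, $\mathbb P(W')=\mathbb P(W)\,w_l/(1-w_l)\ge w_l\,\mathbb P(W)$. Summing over the pairs $(W,l)$ gives
$$\mathbb E\frac{X^W}{Y^W+M^W}\le8\sum_{W'}\mathbb P(W')\sum_{l\in W'}\frac{s_l^2\|g_l^{W'}\|^2}{Y^{W'}}\le8.\qquad∎$$

**Lemma 3.** Let $\Sigma=\sum_{l\in W}s_l$. Step ❷ can be implemented with one selection and $O(\Sigma\sqrt\lambda\log(NK))$ layer queries so that, with probability at least $1-1/(100m)$,
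$$\|\tilde x-x^W\|_s\le\frac{\sqrt{Y^W}}{45N^2}.\tag{9}$$
Whenever (9) holds:

(i) $\langle g,y-\tilde x\rangle\ge\lambda Y/2$.

(ii) If $X^W\le160(Y^W+M^W)$, then $X\le260(Y+M)$.

*Proof.* If $W$ is empty, take $\tilde x=y$. Otherwise use accelerated coordinate descent [9] with probabilities $\pi_l=s_l/\Sigma$ on $W$. We include its short analysis.

Start from $u^0=v^0$ and $T_0=0$. At step $j$, let $t_j>0$ solve $T_j:=T_{j-1}+t_j=2t_j^2$, and put $y^j=(T_{j-1}u^{j-1}+t_jv^{j-1})/T_j$. Draw $l\sim\pi$, let $e=\nabla_lF(y^j)$ be embedded in layer $l$, and set
$$u^j=y^j-e/2,\qquad v^j=v^{j-1}-t_j\pi_le.$$
Consider the potential
$$T_j\big(F(u^j)-F(x^W)\big)+\frac12\sum_{l\in W}\frac{\|v_l^j-x_l^W\|^2}{\pi_l^2},$$
and write $I_j=t_j\langle\nabla F(y^j),v^{j-1}-x^W\rangle$. By (7) applied to $F$, the conditional expected change of the first term is at most $I_j-\frac14T_j\mathbb E\|e\|^2$. That of the second term equals $-I_j+\frac12t_j^2\mathbb E\|e\|^2$. So the potential does not increase in expectation.

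Since $\sqrt{T_j}-\sqrt{T_{j-1}}\ge t_j/(2\sqrt{T_j})=1/\sqrt8$, we have $T_k\ge k^2/8$. Thus
$$\mathbb EF(u^k)-F(x^W)\le\frac{4\Sigma^2}{k^2}\|u^0-x^W\|_s^2\le\frac{8\lambda\Sigma^2}{k^2}\big(F(u^0)-F(x^W)\big),$$
and $k=\lceil4\Sigma\sqrt\lambda\rceil$ steps halve the expected gap.

We have $\sum_ls_l\le3N$, so $\|v\|_{2,1}\le3N\|v\|_s$. By (6), $\nabla f$ is $9N^2$-Lipschitz from $\|\cdot\|_s$ to $\|\cdot\|_*$. With (8), this gives $F(y)-F(x^W)\le5N^2\lambda^2Y^W$. Starting from $y$ and running $J$ restarts therefore gives
$$\mathbb E\|\tilde x-x^W\|_s^2\le10N^2\lambda^3\,2^{-J}\,Y^W.$$
Markov's inequality yields (9) with $J=O(\log(NK))$. All the layers used, including the final pass over $W$, can be listed in advance.

Now assume (9). Then $\|g-g^W\|_*\le\frac15\sqrt{Y^W}$. As functions of the gradient, $\sqrt X$, $\sqrt Y$ and $\sqrt{Y+M}$ are seminorms bounded by $\|\cdot\|_*$. Hence
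$$\sqrt{Y^W}\le\tfrac54\sqrt Y,\qquad\sqrt{Y^W+M^W}\le\tfrac54\sqrt{Y+M},\qquad\sqrt X\le\sqrt{X^W}+\tfrac15\sqrt{Y^W}.$$
Claim (ii) follows because $\frac{25}{16}(\sqrt{160}+\frac15)^2<260$. For (i), equation (8) gives
$$\langle g,y-x^W\rangle\ge\lambda\big(Y-\tfrac15\sqrt{YY^W}\big)\ge\tfrac34\lambda Y.$$
Also $x^W-\tilde x$ is supported on $W$, so $|\langle g,x^W-\tilde x\rangle|\le\sqrt{YY^W}/45\le\lambda Y/4$. ∎

**Lemma 4.** In the sparse tuning, Step ❸ can be implemented with one selection and at most $2N$ randomized estimates, each failing with probability at most $1/(200Nm)$. If failed estimates are replaced by correct ones, the output is exactly as specified, and the step uses $O(n\log N)$ layer queries and $O(n\log^3N)$ loss queries in expectation.

*Proof.* We first describe one estimate. Given weights $c_l\ge0$ and a tolerance $\delta>0$, let $\mu^2=\sum_lc_l\|g_l\|^2$. Draw $\xi$ with independent layers $\xi_l\sim\mathcal N(0,c_lI)$, so that $\langle g,\xi\rangle\sim\mathcal N(0,\mu^2)$. Choose $\rho>0$ with $\rho\|\xi\|_{2,1}^2\le\delta/2$. By (6), the quotient $(f(\tilde x+\rho\xi)-f(\tilde x))/\rho$ is within $\delta/4$ of $\langle g,\xi\rangle$.

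Let $\hat\mu$ be the root mean square of $J$ independent quotients. A $\chi^2_J$ variable lies in $[J/2,3J/2]$ except with probability $2e^{-J/32}$. Outside that event, $0.7\mu-\delta/4\le\hat\mu\le1.25\mu+\delta/4$. So $\bar\mu=\frac32\hat\mu+\frac\delta2$ is positive and satisfies
$$\mu\le\bar\mu\le2\mu+\delta.$$
The required failure probability is reached with $J=O(\log N)$.

To obtain (4), take $c_l=w_l$ off $W$, $c_l=0$ on $W$, $\delta=1/(8a)$ and $\bar X=\bar\mu^2$.

Next draw independent uniform variables $U_l\in[0,1]$, and for $l\notin W$ put
$$c_l=\frac{nw_l}{\bar X\max\{U_l,1/m\}}.$$
A visible layer has $q_l\ge\min\{1,np/m^2\}\ge1/m$. For such a layer, $c_l\|g_l\|^2\ge1$ holds exactly when $U_l\le q_l$. So we may take $S$ to be the set of visible layers with $c_l\|g_l\|^2\ge1$.

To find $S$, arrange the frozen layers as the leaves of a balanced binary tree. The *mass* of a node is the sum of $c_l\|g_l\|^2$ over its leaves. Starting at the root, estimate the square root of the mass with $\delta=1/2$. Keep the node and examine its children if $\bar\mu\ge1$. Every node of mass at least $1$ is kept, and every kept node has mass at least $1/16$. Querying the kept leaves in one selection therefore determines $S$.

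Since $\mathbb E[1/\max\{U_l,1/m\}]=1+\ln m$ and $X\le\bar X$, the expected mass of the root is at most $n(1+\ln m)$. Each of the $O(\log N)$ levels thus has $O(n\log N)$ kept nodes in expectation. The same bound holds for the number of kept leaves. ∎

**Proof of Theorem 1.** We analyze an idealized run without early stopping. In it, a solver output violating (9) is replaced by $x^W$, and a failed estimate is replaced by a correct one. A replacement occurs with probability at most $0.02$. Define
$$\Psi=A(f(x)-f^*)+D(x^*,z)\ge0.$$
Initially $\Psi=\Phi_n(x^*)+\Phi_N(x^*)\le2$.

*The step size does not depend on $S$.* In the sparse tuning, a frozen layer with $\|g_l\|^2\ge\bar X/m$ is visible and has $q_l=1$, because $nw_l\ge np\ge m$. Hence, in both tunings,
$$Z=\max\{Y,M,\bar X\},\qquad\hat M\ge M-Z/m.\tag{10}$$
So $\alpha$ is determined before $S$ is drawn, and $\alpha^2Z\le1/16$.

*The model update.* We have $f(x')\le f(\tilde x)-\hat M/2$, and $\lambda=1$ whenever $\hat M>0$. Also $A^+=(1-\gamma)A+\gamma A'$. Convexity, (7) and Lemma 3(i) give
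$$A^+(f(x^+)-f^*)-A(f(x)-f^*)\le\alpha\langle g,z-x^*\rangle-\Gamma,\tag{11}$$
where
$$\Gamma=\frac{\gamma\lambda A'}2(Y+\hat M)=\frac{\kappa\alpha a}{2m}(Y+\hat M).$$

*The mirror update.* Write $\alpha\hat g=h'+h''$. Here $h'$ contains the layers of $W$ and the layers of $S$ with $q_l=1$, and $h''$ contains the rest of $S$. Optimality of $z^+$ gives
$$\alpha\langle\hat g,z-x^*\rangle\le D(x^*,z)-D(x^*,z^+)+E'+E'',$$
where
$$E'=\langle h',z-z^+\rangle-D_n(z^+,z),\qquad E''=\langle h'',z-z^+\rangle-D_N(z^+,z).$$

For $E'$, note that $1+n\|z_l\|\le2s_l$ and $s_l\|h_l'\|\le\alpha\sqrt Z\le1/4$. Lemma 1 with $\nu=n$, together with $w_l\ge p$ and (1), gives
$$E'\le\frac{4\alpha^2}n\Big(Y+\frac Xp\Big)\le\frac{8\alpha^2Z}{np}\le\frac1{2m}.$$

For $E''$, note that $1+N\|z_l\|=w_l/p$. A visible layer with $q_l<1$ satisfies
$$\frac{w_l}p\cdot\frac{\alpha\|g_l\|}{q_l}=\frac{\alpha\bar X}{np\|g_l\|}\le\frac{\alpha m\sqrt{\bar X}}{np}\le\frac14.$$
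So Lemma 1 applies with $\nu=N$. Summing over these layers,
$$\mathbb E_SE''\le\frac1N\sum_l\frac{w_l^2}{p^2}\cdot\frac{\alpha^2\|g_l\|^2}{q_l}=\frac{\alpha^2\bar X}{Np^2n}\sum_lw_l\le\frac1{8m}.$$

The estimator $\hat g$ is unbiased except on the frozen layers that are not visible. On those layers $\alpha\|g_l\|\le1/(4m)$. Since $\|z-x^*\|_{2,1}\le2$, they contribute at most $1/(2m)$ to $\alpha\langle g,z-x^*\rangle$.

Combining these bounds with (11) gives $\mathbb E[\Psi^++\Gamma]\le\Psi+2/m$, conditionally on the state. Summing over the $m$ iterations,
$$\mathbb E\Psi_m+\mathbb E\sum_{t=1}^m\Gamma_t\le4.\tag{12}$$

*Few iterations are damped.* Call an iteration *damped* if $\alpha<a$, and *good* if $X^W\le160(Y^W+M^W)$. In the dense tuning every iteration is good. In the sparse tuning, Lemma 2 shows that each is good with probability at least $19/20$.

Consider a good, damped iteration. Then $\alpha^2Z=1/16$ and $Z>1/(16a^2)$, so (4) gives $\bar X\le8X+Z/2$. By Lemma 3(ii),
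$$Z\le\max\{Y,M,16X\}\le4160(Y+M).$$
In the sparse tuning $m\ge10^4$, so (10) gives $Y+\hat M\ge Z/8320$. In the dense tuning this also holds, since $Z=Y$. Therefore
$$\Gamma\ge\frac{\kappa\alpha^2Z}{16640\,m}\ge\frac{80}m.$$
By (12), the expected number of good, damped iterations is at most $m/20$. The expected number of damped iterations is thus at most $m/10$. With probability at least $4/5$, at least $m/2$ iterations are undamped.

*Accuracy.* An undamped iteration increases $\sqrt A$ by at least $a/(2\sqrt{A'})=\frac12\sqrt{\lambda m/\kappa}$. On the preceding event, $A_m\ge\lambda m^3/(16\kappa)$. By (12), $\Psi_m\le80$ with probability at least $19/20$. So with probability at least $3/4$, the output satisfies
$$f(x)-f^*\le\frac{1280\,\kappa}{\lambda m^3}\le\frac1K.$$

*Cost.* We have $\mathbb E\Sigma=\sum_lw_l\le2n$. By Lemmas 3 and 4, the expected number of layer queries is $O(mn\sqrt\lambda\log(NK))$.

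- The dense tuning has $mn\sqrt\lambda=O(N\sqrt{K/m})$. It uses $m$ selections and no loss queries.
- The sparse tuning has $mn=\sqrt{m^3N}=O(\sqrt{NK})$. It uses $2m$ selections and $O(mn\log^3N)$ loss queries in expectation.

Set each budget to $50$ times the bound on its expectation. Early stopping then has probability at most $0.04$. The actual run succeeds with probability at least $0.75-0.02-0.04>2/3$.

This proves (a), and it proves (b) when the sparse tuning is available. Otherwise $K^{1/3}=\Omega(N)$, and (b) follows from (a) with $r=N$. ∎

## Appendix B: Detailed Proofs of Theorems 2 and 3

Symbols introduced in this appendix are local to it. Assume $K\ge8000$, and put $\tau=8000/K$ and $G=20\sqrt\tau$. For $\sigma>0$, let
$$\chi_\sigma(t)=\int_0^t\min\{\max\{v,0\},\sigma\}\,dv.$$
Call $h$ *admissible* if it is convex and differentiable, is $16$-smooth in each layer, satisfies $\|\nabla_lh\|\le G$ everywhere, and has $h(u)\le0$ for some $u\in B$.

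**Lemma 5.** An algorithm that solves the problem yields an algorithm with the following properties.

- It has the same budgets of selections and layer queries, and at most twice the total budget.
- All its query points and its output satisfy $\|x\|_{2,1}\le4N$.
- On every admissible $h$, it returns $\hat x$ with $h(\hat x)\le\tau$ with probability at least $2/3$.

*Proof.* Let $Q(x)=2G\sum_l\chi_1(\|x_l\|-1)$. This function is convex and nonnegative, vanishes on $B$, and is $2G$-Lipschitz and $2G$-smooth in each layer. Define
$$f=Q+\tau^{-1}\chi_\tau(h-Q)=\max_{0\le\theta\le1}\big\{\theta h+(1-\theta)Q-\tau\theta^2/2\big\}.$$
Then $f$ is convex, $f\ge\max\{Q,h-\tau/2\}$, and $f(u)=0$.

Its gradient is $\theta\nabla h+(1-\theta)\nabla Q$, where the maximizer $\theta$ is $(3G/\tau)$-Lipschitz in each layer. So its layer smoothness is at most $\max\{16,2G\}+9G^2/\tau\le4000$. Run the given algorithm on $f/4000$. Success means $f(\hat x)\le\tau/2$, which implies $h(\hat x)\le\tau$. Each query to $f$ is simulated by the same query to $h$ and at most one extra loss query.

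Finally, $h(x)\le G(\|x\|_{2,1}+1)$ and $Q(x)\ge G(2\|x\|_{2,1}-3N)$. In the region $\|x\|_{2,1}>4N$ we therefore have $f=Q>\tau/2$. A query there has a known answer, so we may send it to the origin and ignore the reply. An output there is a failure, so we may replace it by the origin. ∎

The hard instances have the form $h(x)=H(\xi)$, where $\xi_i=\langle v_i,x_{\ell(i)}\rangle$ for $i$ in a finite index set. The vectors $v_i\sim\mathcal N(0,I_d/d)$ are independent of one another, of $H$, and of the layer assignment $\ell$. A layer query $(x,l)$ *exposes* $i$ if $\ell(i)=l$ and $\partial_iH(\xi)\ne0$.

**Lemma 6.** Fix $\delta>0$ and $T$. Consider algorithms with at most $T$ queries whose query points and output satisfy $\|x\|_{2,1}\le4N$. Uniformly over them, the following hold with probability $1-o(1)$ as $d\to\infty$.

(i) The Gram matrix of the vectors in each layer has its eigenvalues in $[1/4,4]$.

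(ii) At every query point and at the output, $|\xi_i|\le\delta$ for all $i$ not exposed by an earlier query.

*Proof.* Claim (i) is the law of large numbers. For (ii), fix $i$ and condition on all randomness except $v_i$. Until $i$ is exposed, the answers depend on $v_i$ only through the values of $\xi_i$ at the query points.

Apply Gram–Schmidt to the layer-$\ell(i)$ components of the successive points, up to and including the exposing query or the output. Each new direction is determined by the coordinates of $v_i$ along the earlier ones. Each new coordinate is therefore conditionally $\mathcal N(0,1/d)$. The largest value of $\xi_i^2$ at these points thus has expectation at most $16N^2(T+1)/d$. Markov's inequality and a union bound finish the proof. ∎

On event (i), any prescribed values of the $\xi_i$ in one layer are attained by a vector whose norm is at most twice theirs. Passing from $H$ to $h$ multiplies gradient norms by at most $2$ and smoothness constants by at most $4$.

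We next use a chain with a flat region, in the manner of [23].

**Lemma 7.** Let $\psi(t)=\chi_\sigma(t-\sigma)$ and
$$H_k(\xi)=\sum_{i=1}^k\psi(\xi_{i-1}-\xi_i),\qquad\xi_0=3k\sigma.$$
Then $H_k$ is convex, nonnegative and $4$-smooth, satisfies $|\partial_iH_k|\le\sigma$, and vanishes when all $\xi_i=3k\sigma$.

Let a counter $e$ start at $0$ and, while $e<k$, increase by one after each layer query to $\ell(e+1)$. On the event of Lemma 6 with $\delta=\sigma/2$, every answer equals the answer for the chain truncated to its first $e+1$ terms. If $e<k$ at the end, then $H_k\ge k\sigma^2/2$ at the output. The same holds for each chain in a sum of chains on disjoint index sets.

*Proof.* The first assertions follow from $0\le\psi'\le\sigma$ and the convexity and $1$-smoothness of $\psi$.

Suppose that no index above $e$ has been exposed. Then $\xi_{i-1}-\xi_i\le\sigma$ for $i\ge e+2$, so these terms and their gradients vanish. The only index above $e$ that the next query can expose is $e+1$, and doing so increases the counter. The statement about answers follows by induction.

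If $e<k$ at the end, then $\xi_k\le\sigma/2$ at the output. The average of the differences $\xi_{i-1}-\xi_i$ is then at least $2\sigma$. Jensen's inequality gives $H_k\ge k\psi(2\sigma)=k\sigma^2/2$. ∎

**Proof of Theorem 2(b).** Consider the algorithm from Lemma 5. Put
$$m=4r,\qquad j=\lfloor(100m^3\tau)^{-1/2}\rfloor,\qquad k=mj,\qquad\sigma=\frac1{6km\sqrt j}.$$
For small enough $c$, the condition $r\le cK^{1/3}$ ensures $j\ge1$. Cut the chain $H_k$ into $m$ consecutive segments of length $j$, and place each segment in an independent uniformly random layer.

On the event of Lemma 6, $h$ vanishes at a point with $\|u\|_{2,1}\le m\cdot6k\sigma\sqrt j=1$. Moreover $k\sigma^2=1/(36m^3j^2)$ lies in $(2\tau,12\tau)$. So $\|\nabla_lh\|\le2\sigma\sqrt k\le G$, and $h$ is admissible. By Lemma 7, success requires $e=k$.

Up to an event of probability $o(1)$, we may assume that all answers come from the truncated chain. Say that segment $i$ *begins* when $e$ reaches $(i-1)j$. At that moment no answer has depended on its layer. Its layer is therefore uniform conditionally on the past, including the list then in force.

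Call a segment *lucky* if it begins and its layer occurs at least $j$ times among the next $\lfloor Nj/16\rfloor$ entries of that list. At most $N/16$ layers have this property, so each segment is lucky with probability at most $1/16$. With probability at least $3/4$, fewer than $m/4$ segments are lucky.

At most $r=m/4$ segments contain a selection. A completed segment that is not lucky and contains no selection uses more than $Nj/16$ layer queries. With a budget of at most $Nmj/32$ layer queries, the success probability is thus at most $1/4+o(1)$. For large $d$ this is a contradiction. Since $Nmj=\Omega(N\sqrt{K/r})$, the claim follows. ∎

**Proof of Theorem 2(a).** Let the algorithm from Lemma 5 have total budget $T$.

*Case 1: $200N\tau\le1$.* Put
$$k=\lfloor(200N\tau)^{-1/2}\rfloor\ge1,\qquad\sigma=\frac1{6Nk^{3/2}}.$$
Let $h$ be the sum of $N$ chains $H_k$, one in each layer. On the event of Lemma 6, $h$ vanishes at a point with $\|u_l\|\le6k^{3/2}\sigma=1/N$ for all $l$. Also $\|\nabla_lh\|\le1/(3Nk)\le G$. So $h$ is admissible.

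If $T\le Nk/2$, at least $N/2$ layers receive fewer than $k$ layer queries. Lemma 7 then gives
$$h(\hat x)\ge\frac N2\cdot\frac{k\sigma^2}2=\frac1{144Nk^2}>\tau.$$
Hence $T>Nk/2=\Omega(\sqrt{NK})$.

*Case 2: $200N\tau>1$.* We hide one useful layer among layers with small gradients. Place one vector $v_l$ in each layer, draw $j$ uniformly from $\{1,\dots,N\}$, and put
$$\sigma^2=\frac\tau{3(T+1)},\qquad h(x)=3\tau-6\tau\xi_j+\sum_l\big[\psi(3\sigma-\xi_l)-\psi(3\sigma)\big].$$
Apply Lemma 6 with $\delta=\min\{\sigma,1/12,\tau/(2N\sigma)\}$. On its event, $h$ is $4$-smooth in each layer and $\|\nabla_lh\|\le2(6\tau+\sigma)\le G$. There is also a point of $B$, supported on layer $j$, with $\xi_j=1/2$, and $h\le0$ there. So $h$ is admissible.

Let $E$ be the set of layers that have received a layer query. The bracket for $l\in E$ is at least $-\psi(3\sigma)=-3\sigma^2/2$. The bracket for $l\notin E$ equals $-\sigma\xi_l$, because $|\xi_l|\le\sigma$. If $j\notin E$ at the end, then
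$$h(\hat x)\ge3\tau-6\tau\delta-\tfrac32T\sigma^2-N\sigma\delta\ge\tfrac32\tau.$$
Success therefore requires $j\in E$. We bound the probability of this by averaging over $j$, as in adaptive sensing [24].

Put $\zeta_l=\sqrt d\,v_l$ for $l\ne j$, and $\zeta_j=(1+6\tau/\sigma)\sqrt d\,v_j$. Until $j$ is queried, a layer answer is determined by the corresponding block $\zeta_l$. A loss answer is determined by the blocks in $E$ and the single number $\sum_{l\notin E}\langle\zeta_l,x_l\rangle$. These rules do not involve $j$. Up to probability $o(1)$, the run until $j$ is queried thus agrees with that of a procedure making $T$ adaptive observations of $\zeta$, each a whole block or a linear functional.

Let $\mathbb P_0$ be the law under which $\zeta$ is standard Gaussian. Let $\mathbb P_j$ be the law under which block $j$ instead has covariance $(1+\omega)I$, where
$$\omega=(1+6\tau/\sigma)^2-1\le1+216\tau(T+1).$$
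The observations reveal the projection of $\zeta$ on a subspace $V$. This subspace is the orthogonal sum of the blocks in $E$ and a space $V'$ of dimension at most $T$.

Under $\mathbb P_0$, conditionally on the transcript, the component of $\zeta$ in $V^\perp$ is still standard Gaussian. Integrating $d\mathbb P_j/d\mathbb P_0$ over this component shows that the likelihood ratio $\Lambda_j$ of the transcript is the ratio of the two marginal Gaussian densities on $V$.

Let $P_j$ and $\Pi$ be the orthogonal projections on block $j$ and on $V'$. For $j\notin E$, the covariance on $V$ under $\mathbb P_j$ is $I+\omega\Pi P_j\Pi\succeq I$. The exponential factor in the density ratio is therefore at least one, and
$$\Lambda_j\ge\det(I+\omega\Pi P_j\Pi)^{-1/2}\ge1-\frac\omega2\operatorname{tr}(\Pi P_j).$$
Since $\sum_j\operatorname{tr}(\Pi P_j)=\dim V'\le T$ and $|E|\le T$,
$$\frac1N\sum_j\mathbb P_j(j\notin E)=\mathbb E_0\Big[\frac1N\sum_{j\notin E}\Lambda_j\Big]\ge1-\frac TN-\frac{\omega T}{2N}.$$
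The success probability is therefore at most
$$\frac{3T}{2N}+\frac{216\tau T^2}N+o(1).$$
This forces $T=\Omega(\min\{N,\sqrt{N/\tau}\})$, which is $\Omega(\sqrt{NK})$ because $200N\tau>1$.

In both cases the total budget of the original algorithm is at least $T/2$. ∎

**Proof of Theorem 3.** The dense tuning of PGLS is freezing. Indeed, suppose all gradients returned for layer $l$ have been zero. The solver and the convex combinations then keep this layer at zero. So does the mirror step, since setting that layer to zero preserves feasibility and uniquely minimizes its term in (5). Theorem 1(a) gives the upper bound.

For the lower bound, let $m=\lfloor\min\{N/2,(K/5)^{1/3}\}\rfloor\ge1$. Take scalar layers, choose distinct layers $\pi_1,\dots,\pi_m$ uniformly at random, and put
$$f(x)=\frac14\sum_{i=1}^m(t_i-t_{i-1})^2,\qquad t_0=\frac1m,\quad t_i=x_{\pi_i}.$$
Assumptions 1 and 2 hold with $L=R=1$ and $f^*=0$. If $t_m=0$, then $f\ge1/(4m^3)>1/K$.

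A freezing algorithm can see a nonzero gradient in $\pi_{i+1}$ only after it has seen one in $\pi_i$. To succeed, it must discover $\pi_1,\dots,\pi_m$ in order. At the start, and immediately after each discovery, the next layer is uniform among at least $N/2$ candidates. The answers do not depend on it until it is queried. So it is among the next $\lfloor N/16\rfloor$ layer queries with probability at most $1/8$.

With probability at least $3/4$, fewer than $m/2$ discoveries are this fast. The budget must therefore exceed
$$Nm/32=\Omega\big(N\min\{N,K^{1/3}\}\big).$$
Combined with Theorem 2(a), this gives $\Omega\big(N\sqrt{K/\min\{N,K^{1/3}\}}\big)$ for every $r$. That is the claimed bound when $r>c\min\{N,K^{1/3}\}$. Theorem 2(b) covers the remaining values of $r$. ∎
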